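\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{Sharp Sample-Size Thresholds in Cramér--Rao Inequalities for Rényi--Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cramér--Rao inequality bounds the error in estimating a location parameter from any number of independent observations. Wu and Yu proved an analogue for Rényi--Fisher information of order $\alpha>\frac{n}{n+2}$ in $\R^n$, which corresponds to a single observation. We determine exactly for which sample sizes $m$ their inequality survives as a bound on the minimax risk, with any positive constant independent of the noise density. For squared error and $\alpha\ne1$, it survives if and only if either $n(m-1)\le2$ and $\alpha>\frac{nm}{nm+2}$, or $n(m-1)=3$ and $\frac{nm}{nm+1}<\alpha<1+\frac2n$. On the line, it therefore holds for four observations precisely when $\frac45<\alpha<3$, and for five only when $\alpha=1$. The counterexamples are built from Sidon sets, and the matching lower bounds come from counting differences in the level sets of the density. We obtain the exact range for every power loss, and also for Tsallis--Fisher information of order $\alpha>\frac{n-2}{n}$. For unimodal noise on the line and $\alpha\ge1$, we show that the inequality holds for every $m$, with optimal constant of order $m^{-2\alpha/(\alpha+1)}$.
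\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_m$ be independent random vectors in $\R^n$ with a known density $f$. Suppose that we observe $Y_i=\theta+X_i$, where $\theta\in\R^n$ is unknown. For a fixed $p>0$, the minimax risk under $p$-th power loss is
\[
V_m(f):=\inf_T\sup_{\theta\in\R^n}\mathbb{E}\,|T(Y_1,\dots,Y_m)-\theta|^p,
\]
where $T$ ranges over all measurable estimators. For $p=2$, the minimax form of the Cramér--Rao inequality reads
\begin{equation}
V_m(f)\ge\frac{n^2}{mI(f)},\qquad I(f):=\int\frac{|\nabla f|^2}{f}dx.\label{eq:CR}
\end{equation}
When also $m=1$, the risk is the trace of the covariance matrix $K_f$ \cite{GS}, and \eqref{eq:CR} becomes the familiar relation between variance and Fisher information.

For $\alpha>0$, differentiating the Rényi and Tsallis entropies along heat flow leads to the Rényi--Fisher and Tsallis--Fisher information \cite{WY},
\[
I_\alpha(f):=\alpha\frac{\int|\nabla f|^2f^{\alpha-2}dx}{\int f^\alpha dx},\qquad
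\hat I_\alpha(f):=\alpha\int|\nabla f|^2f^{\alpha-2}dx.
\]
We consider them on the class $\cP_\alpha$ of densities such that $f^{\alpha/2}$ belongs to the Sobolev space $H^1(\R^n)$. On this class,
\[
I_\alpha=\frac4\alpha\frac{\cE}{F},\quad\hat I_\alpha=\frac4\alpha\cE,\qquad\text{where}\quad
\cE(f):=\int|\nabla f^{\alpha/2}|^2dx,\quad F(f):=\int f^\alpha dx.
\]
Wu and Yu \cite{WY} studied the isoperimetric inequality $N_\alpha I_\alpha\ge r_{\alpha,n}$ for the Rényi entropy power $N_\alpha=F^{2/(n(1-\alpha))}$. Together with the maximum entropy theorem of Costa, Hero, and Vignat \cite{CHV}, it gives their Cramér--Rao inequality \cite[Theorem 9]{WY}, which has the form
\begin{equation}
(\det K_f)^{1/n}I_\alpha(f)\ge c(\alpha,n),\qquad\alpha>\frac{n}{n+2}.\label{eq:WY}
\end{equation}
In particular, for $p=2$ the product $V_1I_\alpha$ is bounded away from zero.

Wu and Yu conclude by proposing their inequalities as tools for parameter estimation. This calls for a version with several observations. Since $I_\alpha$, like $I$, is additive over independent coordinates, one might expect \eqref{eq:CR} to hold with $I_\alpha$ in place of $I$, up to a constant. We ask for much less, and allow the constant to depend on $m$ in any way. That is, we ask when the optimal constant in
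\begin{equation}
V_m(f)^{2/p}I_\alpha(f)\ge c_{\alpha,n,m},\qquad f\in\cP_\alpha,\label{eq:main}
\end{equation}
is positive. The dependence on $p$ is omitted from the notation.

The generalized Cramér--Rao inequalities of Lutwak, Lv, Yang, and Zhang \cite{LYZ,LLYZ} concern moments of a single random vector, as does \eqref{eq:WY}. The closest results that allow several observations are the inequalities based on escort distributions, due to Naudts \cite{Naudts} and Bercher \cite{Bercher1,Bercher2}; see also \cite{KM}. For $n=1$, under regularity conditions, applying them to a product density bounds the mean squared error of an equivariant estimator from below by
\[
\frac{4\alpha}{(\alpha+1)^2}\cdot\frac{1}{mI_\alpha(f)}\left(\frac{\big(\int f^{(\alpha+1)/2}dx\big)^2}{\int f^\alpha dx}\right)^m.
\]
The last factor has infimum zero when $\alpha\ne1$, so this does not decide \eqref{eq:main}. Finite-sample location estimation has also been studied through Pitman estimators \cite{KYBM}, smoothed Fisher information \cite{GLPV}, and the Hellinger modulus of continuity \cite{CV}. To our knowledge, \eqref{eq:main} has not previously been settled for $m\ge2$ and $\alpha\ne1$.

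\subsection{Our Contributions}

This paper has three results.
\begin{enumerate}
\item We determine all $(\alpha,n,m,p)$ for which $c_{\alpha,n,m}>0$, including the boundary cases (Theorem \ref{thm:main}). Table \ref{tab} gives the answer for squared error. The inequality of Wu and Yu extends beyond one observation, for some $\alpha\neq1$, in exactly five cases $(n,m)$. The range of orders in \eqref{eq:WY} cannot be enlarged.
\item We answer the same question for Tsallis--Fisher information when $\alpha>\frac{n-2}n$ (Theorem \ref{thm:tsallis}), and for the $\alpha$-weighted Rényi--Fisher information of Savaré and Toscani \cite{ST} when $\alpha>1$ (Corollary \ref{cor:weighted}).
\item For unimodal noise on the line, we show that \eqref{eq:main} holds with a positive constant if and only if $\alpha>\frac m{m+p}$. For $\alpha\ge1$, the optimal constant in this class has order $m^{-2\alpha/(\alpha+1)}$ (Theorem \ref{thm:unimodal}).
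\end{enumerate}

\begin{table}[t]
\centering
\caption{Exact range of the inequality $V_m(f)I_\alpha(f)\ge c>0$ for squared error.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Dimension $n$} & \textbf{Sample size $m$} & \textbf{Orders for which it holds}\\
\hline\hline
any & $1$ & $\alpha>\frac n{n+2}$ (sufficiency in \cite{WY})\\ \hline
$1$ & $2$ & $\alpha>\frac12$\\ \hline
$1$ & $3$ & $\alpha>\frac35$\\ \hline
$1$ & $4$ & $\frac45<\alpha<3$\\ \hline
$2$ & $2$ & $\alpha>\frac23$\\ \hline
$3$ & $2$ & $\frac67<\alpha<\frac53$\\ \hline
\multicolumn{2}{|c|}{all other pairs $(n,m)$} & $\alpha=1$ only\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}

Section \ref{sec:renyi} states the classification for $I_\alpha$, proves the lower bounds, and then constructs the counterexamples. Section \ref{sec:tsallis} treats the other two kinds of Fisher information, and Section \ref{sec:unimodal} treats unimodal noise. Section \ref{sec:conclusion} lists what remains open. Three auxiliary lemmas are proved in Appendix \ref{app}.

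\section{Rényi--Fisher information}\label{sec:renyi}

In this section, we characterize the validity of \eqref{eq:main}.

\begin{thm}\label{thm:main}
Let $n,m\in\Z^+$ and $p>0$.

\textup{(i)} For $\alpha=1$, we always have $c_{\alpha,n,m}>0$.

\textup{(ii)} For $\alpha>1$, we have $c_{\alpha,n,m}>0$ if and only if
\begin{equation}
n(m-1)<p\,\frac{n(\alpha-1)+4}{n(\alpha-1)+2}.\label{eq:above}
\end{equation}

\textup{(iii)} For $0<\alpha<1$, we have $c_{\alpha,n,m}>0$ if and only if
\begin{equation}
\alpha>\frac{nm}{n+2p},\qquad\alpha>\frac{nm}{nm+p},\qquad\text{and}\qquad\alpha\ge\frac{n-2}{n}.\label{eq:below}
\end{equation}
\end{thm}

Statement (i) is classical and is included for completeness. Throughout the paper, we write
\[
d:=n(m-1),\qquad\tau:=\min\{p,\,2p-d\},\qquad\eta:=n(\alpha-1).
\]

\begin{cor}\label{cor:square}
Let $p=2$ and $\alpha\ne1$. Then $c_{\alpha,n,m}>0$ if and only if either $d\le2$ and $\alpha>\frac{nm}{nm+2}$, or $d=3$ and $\frac{nm}{nm+1}<\alpha<1+\frac2n$.
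\end{cor}
\begin{IEEEproof}
Condition \eqref{eq:above} becomes $d<2+\frac4{\eta+2}$. The first two conditions in \eqref{eq:below} become $\alpha(nm+\min\{2,4-d\})>nm$. They imply the third, since $\frac{nm}{nm+2}\ge\frac n{n+2}>\frac{n-2}n$.
\end{IEEEproof}

The exponent $\tau$ has a simple meaning. Spread the noise evenly over $q^n$ unit balls. If the balls are packed together, the risk is of order $q^p$. Alternatively, their centers can form a Sidon set, that is, a set whose nonzero differences are all distinct, of diameter about $q^2$. Two observations from different balls then reveal $\theta$ up to a bounded error. All $m$ observations come from one ball with probability $q^{-d}$, so the risk is at most of order $1+q^{2p-d}$. We will show that, when $\tau>0$, no arrangement achieves a smaller exponent than the better of these two.

In the proofs, $c$ and $C$ denote positive constants that depend only on $\alpha,n,m,p$ and an auxiliary exponent $t$, unless stated otherwise. We write $|A|$ for Lebesgue measure and
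\[
\mu(s):=|\{f>s\}|,\qquad\text{so that}\quad\int_0^\infty\mu(s)ds=1,\quad\mu(s)\le\frac1s,\quad F=\alpha\int_0^\infty s^{\alpha-1}\mu(s)ds.
\]
Replacing $f$ by $\ell^{-n}f(\cdot/\ell)$ multiplies $V_m$, $F$, and $\cE$ by $\ell^p$, $\ell^{-\eta}$, and $\ell^{-\eta-2}$, respectively. Hence \eqref{eq:main} is scale invariant, and we may normalize $\cE=1$ whenever $\alpha>\frac{n-2}n$. In proving lower bounds, we may assume $V_m<\infty$.

\subsection{Lower bounds on the minimax risk}

A \emph{$w$-cube} is a set $w(z+[0,1)^n)$ with $z\in\Z^n$. We call it \emph{$s$-full} if $f\ge s$ on at least three quarters of its volume. The following estimate is the main step. It does not depend on where the cubes are placed.

\begin{prop}\label{prop:cubes}
Let $0<t<\tau$ and $s,w>0$. If a density $f$ has $N\ge1$ distinct $s$-full $w$-cubes, of total volume $v=Nw^n$, then
\begin{equation}
V_m(f)\ge c\,(sv)^mw^pN^{t/n}=c\,(sv)^mv^{t/n}w^{p-t}.\label{eq:cubes}
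\end{equation}
\end{prop}
\begin{IEEEproof}
Let $S\subset\Z^n$ index the cubes, and let $A$ be the part of their union where $f\ge s$. For $k\in\Z^n$, let $r(k)$ be the number of $z\in S$ with $z+k\in S$. Then $r(k)\le N$ and $\sum_kr(k)=N^2$.

Consider $\delta=w(k+\xi)$ with $\xi\in[0,\frac1{4n}]^n$, and suppose that $z,z+k\in S$. The cube of index $z+k$, translated by $-\delta$, meets the cube of index $z$ in volume at least $\frac34w^n$. The set $A$ misses at most $\frac14w^n$ of each cube. Therefore
\[
|A\cap(A-\delta)|\ge\tfrac14w^nr(k).
\]
The integral of $|k+\xi|^p$ over these $\xi$ is at least $c(1+|k|)^p$, and $|A|\le Nw^n$. Thus Lemma \ref{lem:shift}(ii) in Appendix \ref{app} gives
\[
V_m(f)\ge c\,s^mw^{nm+p}N^{-1}\Sigma,\qquad\Sigma:=\sum_{k\in\Z^n}(1+|k|)^pr(k)^m.
\]
It remains to prove that
\begin{equation}
\Sigma\ge cN^{m+1+t/n}.\label{eq:sigma}
\end{equation}

Let $\Lambda:=\{k\in\Z^n:1+|k|\ge\frac14N^{1/n}\}$. At most $2^{-n}N$ lattice points lie outside $\Lambda$, so $\sum_\Lambda r(k)\ge N^2/2$. For $m=1$, this gives $\Sigma\ge cN^{2+p/n}$, which implies \eqref{eq:sigma}.

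For $m\ge2$, put $\nu:=(d-p+t)/n$. The assumption $t<\tau$ means that
\[
1+\nu<m\qquad\text{and}\qquad n\nu<p.
\]
As $t\uparrow\tau$, the claim \eqref{eq:sigma} becomes stronger and $n\nu\uparrow\min\{d,p\}>0$. So we may assume $\nu>0$. Since $r(k)$ is a nonnegative integer, $r(k)^{1+\nu}\le r(k)^m$. By Hölder's inequality and $p/\nu>n$,
\[
\Big(\frac{N^2}2\Big)^{1+\nu}\le\Big(\sum_\Lambda(1+|k|)^pr(k)^{1+\nu}\Big)\Big(\sum_\Lambda(1+|k|)^{-p/\nu}\Big)^\nu\le C\,\Sigma\,N^{\nu-p/n}.
\]
Hence $\Sigma\ge cN^{2+\nu+p/n}=cN^{m+1+t/n}$.
\end{IEEEproof}

The energy $\cE$ forces each level set of $f$ to fill cubes of a definite size. This turns Proposition \ref{prop:cubes} into a bound on $\mu$.

\begin{prop}\label{prop:weak}
Let $0<t<\tau$, and put
\[
\gamma:=\frac{p-t}2,\qquad M:=m+\gamma+\frac tn,\qquad\beta:=\frac{m+\alpha\gamma}{M}.
\]
Then, for every $f\in\cP_\alpha$ and $s>0$,
\begin{equation}
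\mu(s)\le C\,(V_m\cE^\gamma)^{1/M}s^{-\beta}.\label{eq:weak}
\end{equation}
\end{prop}
\begin{IEEEproof}
Assume $\mu(s)>0$. By Lemma \ref{lem:full}(i), for $w^2=c_1s^\alpha\mu(s)/\cE$ the $\frac s2$-full $w$-cubes have total volume at least $\mu(s)/2$. So \eqref{eq:cubes} yields
\[
V_m\ge c\,(s\mu(s))^m\mu(s)^{t/n}\big(s^\alpha\mu(s)/\cE\big)^\gamma,
\]
which is \eqref{eq:weak}.
\end{IEEEproof}

We will use the identities
\begin{equation}
M(1-\beta)=\frac tn+(1-\alpha)\gamma,\qquad M(\alpha-\beta)=\frac{\alpha t}n-(1-\alpha)m.\label{eq:identities}
\end{equation}

\begin{prop}\label{prop:unit}
Suppose that either $\max\{0,\frac{n-2}n\}<\alpha\le1$, or $\alpha>1$ and \eqref{eq:above} holds. Then $V_m(f)\ge c$ for every $f\in\cP_\alpha$ with $\cE(f)=1$.
\end{prop}
\begin{IEEEproof}
By Lemma \ref{lem:full}(ii), there is $s_0=s_0(\alpha,n)$ with $\int_0^{s_0}\mu(s)ds\ge\frac12$.

Let $\alpha>1$. Condition \eqref{eq:above} gives $d<2p$ and is equivalent to $\eta(d-p)<2(2p-d)$. Hence $\tau>0$ and $\eta(p-\tau)<2\tau$. Choose $t\in(0,\tau)$ with $\eta(p-t)<2t$. Then $\beta<1$ by \eqref{eq:identities}. Integrating \eqref{eq:weak} over $(0,s_0)$ gives $\frac12\le CV_m^{1/M}$.

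Let $\alpha\le1$, and put $g:=\min\{f,s_0\}$. Then $\int g\,dx\ge\frac12$ and $|\nabla g|\le\frac2\alpha g^{1-\alpha/2}|\nabla f^{\alpha/2}|$. By the Cauchy--Schwarz inequality, $\|\nabla g\|_1\le L:=\frac2\alpha s_0^{(1-\alpha)/2}$. For $|\delta|=\frac1{2L}$, it follows that
\[
\int\min\{f(x),f(x+\delta)\}dx\ge\int g\,dx-\frac12\|g-g(\cdot+\delta)\|_1\ge\frac14.
\]
The corresponding overlap of the $m$-fold product densities is at least $4^{-m}$, and Lemma \ref{lem:shift}(i) completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of sufficiency in Theorem \ref{thm:main}]
For $\alpha\ge1$, normalize $\cE=1$. Then $F\le C$ by Lemma \ref{lem:full}(ii), and $V_m\ge c$ by Proposition \ref{prop:unit}. This proves Statement (i) and sufficiency in Statement (ii).

Now let $\alpha<1$ satisfy \eqref{eq:below}. Since $n+2p=nm+2p-d$, the first two conditions say that $\alpha(nm+\tau)>nm$. Hence $\tau>0$, and we can choose $t\in(0,\tau)$ with $\alpha(nm+t)>nm$. By \eqref{eq:identities}, $\beta<\alpha<1$. Write \eqref{eq:weak} as $\mu(s)\le Hs^{-\beta}$, and put $s_1:=H^{-1/(1-\beta)}$. Then
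\begin{equation}
F\le\alpha H\int_0^{s_1}s^{\alpha-1-\beta}ds+\alpha\int_{s_1}^\infty s^{\alpha-2}ds\le Cs_1^{\alpha-1}\le C(V_m\cE^\gamma)^\zeta,\label{eq:F}
\end{equation}
where $\zeta:=\frac{1-\alpha}{M(1-\beta)}$. The third condition in \eqref{eq:below} is $n(1-\alpha)\le2$, so
\[
\frac1\zeta=\gamma+\frac t{n(1-\alpha)}\ge\gamma+\frac t2=\frac p2.
\]

If $\alpha>\frac{n-2}n$, normalize $\cE=1$. Since $V_m\ge c$ and $\zeta\le\frac2p$, inequality \eqref{eq:F} gives $F\le CV_m^{2/p}$, as required.

If $\alpha=\frac{n-2}n$, then $n\ge3$ and $\zeta=\frac2p$. The function $f^{\alpha/2}$ has norm one in $L^{2n/(n-2)}$, so the Sobolev inequality gives $\cE\ge c$. As $2\gamma/p<1$, inequality \eqref{eq:F} gives $F\le CV_m^{2/p}\cE$.
\end{IEEEproof}

\subsection{Noise built from Sidon sets}

The observation that distinct differences identify a shift is elementary; see \cite{AGLLPZ} for its use with discrete noise. To reach the endpoints in Theorem \ref{thm:main}, we combine many Sidon sets at different scales while keeping the shift identifiable.

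Let $\varphi$ be the density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball. For an odd prime $q$, let $S_q\subset\Z^n$ be the Sidon set of $q^n$ points in Lemma \ref{lem:sidon}, and put $S_1:=\{0\}$. Take radii $w_0,\dots,w_J>0$, masses $\pi_0,\dots,\pi_J\ge0$ with sum one, and odd primes $q_1,\dots,q_J$. Put $q_0:=1$ and
\[
D_0:=\max_{0\le k\le J}w_k,\qquad L_k:=w_kq_k,\quad D_k:=w_kq_k^2\quad(k\ge1).
\]
We require the separation condition
\begin{equation}
L_k\ge100D_{k-1},\qquad1\le k\le J,\label{eq:sep}
\end{equation}
and define
\begin{equation}
f(x):=\sum_{k=0}^J\frac{\pi_k}{(q_kw_k)^n}\sum_{z\in S_{q_k}}\varphi\Big(\frac x{w_k}-5z\Big).\label{eq:layers}
\end{equation}
The balls of radius $w_k$ centered at the points of $5w_kS_{q_k}$ form \emph{layer $k$}.

\begin{prop}\label{prop:layers}
Under \eqref{eq:sep}, the density \eqref{eq:layers} satisfies
\begin{equation}
F(f)=F(\varphi)\sum_{k=0}^J\pi_k^\alpha(q_kw_k)^{-\eta},\qquad
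\cE(f)=\cE(\varphi)\sum_{k=0}^J\pi_k^\alpha(q_kw_k)^{-\eta}w_k^{-2},\label{eq:layerFE}
\end{equation}
and
\begin{equation}
V_m(f)\le C\sum_{k=0}^J\pi_kw_k^p+C\sum_{k=1}^J\pi_k^mw_k^pq_k^{2p-d},\label{eq:layerV}
\end{equation}
where $C$ depends only on $n,m,p$.
\end{prop}
\begin{IEEEproof}
Let $\|\cdot\|$ be the maximum norm and $e_1$ the first coordinate vector. For $k\ge1$, we have $w_k\le L_k/3\le D_k/9$. By Lemma \ref{lem:sidon}, every point of layer $k\ge0$ has norm at most $36D_k$. By \eqref{eq:sep}, every point of a layer below $k$ thus has norm at most $0.36L_k$. For the difference $\xi=x-x'$ of two points of the support, there are three cases, up to exchanging $x$ and $x'$.
\begin{enumerate}
\item[(a)] The points lie in the same ball. Then $\|\xi\|\le2D_0$.
\item[(b)] They lie in different balls of layer $k\ge1$, with centers $5w_kz$ and $5w_kz'$. Then $4L_k\le\|\xi\|\le11D_k$, and $\|\xi/(5w_k)-(z-z')\|\le\frac25$.
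\item[(c)] The point $x$ lies in the ball of layer $k\ge1$ with center $5w_kz$, and $x'$ lies in a lower layer. Then $\|\xi-5w_kz\|<L_k$, and so $24D_k\le\xi\cdot e_1\le\|\xi\|\le36D_k$.
\end{enumerate}
In particular, the balls are disjoint, which proves \eqref{eq:layerFE}.

By \eqref{eq:sep}, the listed ranges of $\|\xi\|$ are pairwise disjoint. Hence $\xi$ determines the case and, in (b) and (c), the index $k$. In case (b), rounding recovers $z-z'$, and the Sidon property recovers $z$ and $z'$. In case (c), the sign of $\xi\cdot e_1$ shows which point lies in layer $k$. Its ball is then determined, since the centers in that layer are at least $5L_k$ apart. Thus the difference of two points from different balls identifies the ball of a known one of the two points.

The differences $Y_i-Y_1=X_i-X_1$ are observed. If they all have norm at most $2D_0$, set $T:=Y_1$. Otherwise, use the first difference $Y_i-Y_1$ of larger norm to find an index $j\in\{1,i\}$ and the center $a$ of the ball containing $X_j$, and set $T:=Y_j-a$. On samples that cannot occur, set $T:=Y_1$.

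In the second situation, $|T-\theta|$ is at most the radius of the ball containing one of the $X_j$. This contributes at most $m\sum_k\pi_kw_k^p$ to the risk. In the first situation, all $X_i$ lie in one ball. For layer $0$, this contributes at most $\pi_0w_0^p$. For layer $k\ge1$, it has probability $q_k^n(\pi_kq_k^{-n})^m=\pi_k^mq_k^{-d}$, and the error is at most $36\sqrt n\,w_kq_k^2$. Summing gives \eqref{eq:layerV}.
\end{IEEEproof}

\begin{rem}
The argument of \cite{WY} bounds the variance from below by the entropy power and then applies the isoperimetric inequality. This route is unavailable when $d>p$. Indeed, take $J=1$, $\pi_1=1$, $w_0=w_1=1$, and $q_1=q\to\infty$. Then $N_\alpha(f)=q^2N_\alpha(\varphi)$ while $V_m(f)\le C(1+q^{2p-d})$, so $V_m^{2/p}/N_\alpha\to0$. In the rows $(n,m)=(1,4)$ and $(3,2)$ of Table \ref{tab}, the Cramér--Rao inequality therefore holds although the intermediate entropy inequality fails.
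\end{rem}

\subsection{Counterexamples outside the range}

\begin{IEEEproof}[Proof of necessity in Theorem \ref{thm:main}]
In each of four cases, we construct densities with $V_m\le C$ and with $I_\alpha$ arbitrarily small. Let $W\ge2$. For $\alpha<1$, write $b:=n(1-\alpha)/\alpha$.

\emph{Case 1: $\alpha>1$ and \eqref{eq:above} fails.} Equivalently, $2p-d\le\frac{p\eta}{\eta+2}$. In \eqref{eq:layers}, take
\[
w_0=W,\quad\pi_0=W^{-p},\qquad w_k=q_k^{-\eta/(\eta+2)},\quad\pi_k=\frac{1-\pi_0}J\quad(k\ge1).
\]
Here $D_0=W$ and $L_k=q_k^{2/(\eta+2)}$, so the primes can be chosen successively to satisfy \eqref{eq:sep}. For $k\ge1$,
\[
w_k\le1,\qquad w_k^pq_k^{2p-d}\le1,\qquad(q_kw_k)^{-\eta}w_k^{-2}=1.
\]
Proposition \ref{prop:layers} gives $V_m\le C$ and $\cE\le C(\pi_0^\alpha W^{-\eta-2}+J^{1-\alpha})$. For $J$ large enough in terms of $W$, we obtain
\begin{equation}
V_m\le C,\qquad\cE\le C\pi_0^\alpha W^{-\eta-2},\qquad F\ge c\,\pi_0^\alpha W^{-\eta}.\label{eq:case1}
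\end{equation}
Thus $I_\alpha\le CW^{-2}$, and we let $W\to\infty$.

\emph{Case 2: $\alpha<1$ and $\alpha\le\frac{nm}{n+2p}$.} The second condition is equivalent to $bm\ge2p-d$. In \eqref{eq:layers}, take
\[
w_0=1,\qquad w_k=W,\quad\pi_k=W^{-p}J^{-1}q_k^{-b}\quad(k\ge1),\qquad\pi_0=1-\sum_{k\ge1}\pi_k,
\]
with primes satisfying \eqref{eq:sep}. Every summand with $k\ge1$ in \eqref{eq:layerV} is at most $1/J$, so $V_m\le C$. On the other hand,
\[
\Theta:=\sum_{k=1}^J\pi_k^\alpha(q_kW)^{n(1-\alpha)}=W^{n(1-\alpha)-p\alpha}J^{1-\alpha}.
\]
By \eqref{eq:layerFE}, $I_\alpha\le C(\Theta^{-1}+W^{-2})$. Let $J\to\infty$ and then $W\to\infty$.

\emph{Case 3: $\alpha\le\frac{nm}{nm+p}$.} Equivalently, $bm\ge p$. Define
\begin{equation}
u(x):=\frac{(2x\cdot e_1-|x|)_+}{(2+|x|)^{1+n/2}\sqrt{\log(2+|x|)}}.\label{eq:tail}
\end{equation}
Then $\int u^2dx=\infty$, whereas $|\nabla u|\le C(2+|x|)^{-1-n/2}$ is square integrable. For small $\varepsilon>0$, let $f_\varepsilon$ be the density proportional to $(u-\varepsilon)_+^{2/\alpha}$. As $\varepsilon\downarrow0$,
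\[
I_\alpha(f_\varepsilon)\le\frac4\alpha\frac{\int|\nabla u|^2dx}{\int(u-\varepsilon)_+^2dx}\to0.
\]
The normalizing integrals increase as $\varepsilon\downarrow0$, and $n/\alpha=n+b$. Hence, uniformly for small $\varepsilon$,
\[
\mathbb P(|X_1|>r)\le Cr^{-b}(\log r)^{-1/\alpha},\qquad r\ge2.
\]
Let $T$ be the observation with the smallest first coordinate. Since $|x|\le2x\cdot e_1$ on the support, $|T-\theta|\le2\min_i|X_i|$. Therefore
\[
V_m(f_\varepsilon)\le C+C\int_2^\infty r^{p-1-bm}(\log r)^{-m/\alpha}dr.
\]
The integral is finite because $bm\ge p$ and $m/\alpha>1$.

\emph{Case 4: $\alpha<\frac{n-2}n$.} For $0<\varepsilon<1$, let
\[
f(x):=(1-W^{-p})\varepsilon^{-n}\varphi(x/\varepsilon)+W^{-p-n}\varphi(x/W-3e_1).
\]
The estimator $T=Y_1$ gives $V_m\le1+4^p$. The two terms have disjoint supports, and the first contributes $O(\varepsilon^{n(1-\alpha)-2})=o(1)$ to both $\cE$ and $F$. Hence $I_\alpha(f)\to W^{-2}I_\alpha(\varphi)$ as $\varepsilon\downarrow0$. Finally, let $W\to\infty$.
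\end{IEEEproof}

\begin{rem}
All these densities have compact support and finite classical Fisher information. All the estimators are translation equivariant, so their bias is constant. For $p=2$, subtracting it only lowers the risk. Thus restricting to unbiased estimators does not restore the inequality. Also, for $m=1$ and $p=2$, Case 3 has bounded second moments. This shows that \eqref{eq:WY} has no positive constant for any $\alpha\le\frac n{n+2}$.
\end{rem}

\section{Tsallis--Fisher and $\alpha$-weighted Rényi--Fisher information}\label{sec:tsallis}

In this section, we consider the other two functionals studied in \cite{WY}. For one observation and squared error, the Cramér--Rao inequality for $\hat I_\alpha$ is \cite[Theorem 12]{WY}, which rests on \cite{LYZ,LLYZ}. Its range of validity for $m$ observations is as follows.

\begin{thm}\label{thm:tsallis}
Let $n,m\in\Z^+$, $p>0$, and $\alpha>\max\{0,\frac{n-2}n\}$. Then
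\[
\inf_{f\in\cP_\alpha}V_m(f)^{\frac{n(\alpha-1)+2}p}\,\hat I_\alpha(f)>0
\]
if and only if either $\alpha\le1$, or $\alpha>1$ and \eqref{eq:above} holds.
\end{thm}
\begin{IEEEproof}
The product is scale invariant, so sufficiency is Proposition \ref{prop:unit}. Necessity follows from \eqref{eq:case1}, where $V_m\le C$ and $\cE\to0$.
\end{IEEEproof}

The $\alpha$-weighted Rényi--Fisher information \cite{ST,WY} is
\[
\widetilde I_\alpha(f):=\frac{\int|\nabla f^\alpha|^2f^{-1}dx}{\int f^\alpha dx}.
\]

\begin{cor}\label{cor:weighted}
Let $\alpha>1$. Then $\inf_{f\in\cP_{2\alpha-1}}V_m(f)^{\frac{n(\alpha-1)+2}p}\widetilde I_\alpha(f)>0$ if and only if \eqref{eq:above} holds with $2\alpha-1$ in place of $\alpha$.
\end{cor}
\begin{IEEEproof}
Put $a:=2\alpha-1$, so that $\widetilde I_\alpha=\frac{\alpha^2}a\hat I_a/\int f^\alpha dx$. The product in the statement is scale invariant. If \eqref{eq:above} holds at order $a$, normalize $\int|\nabla f^{a/2}|^2dx=1$. Proposition \ref{prop:unit} and Lemma \ref{lem:full}(ii) give $V_m\ge c$ and $\int f^\alpha dx\le(\int f^adx)^{1/2}\le C$.

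Otherwise, use Case 1 at order $a$. Layer $0$ alone gives $\int f^\alpha dx\ge c\,\pi_0^\alpha W^{-n(\alpha-1)}\ge c\,\pi_0^aW^{-n(a-1)}$. By \eqref{eq:case1}, $V_m\le C$ and $\widetilde I_\alpha\le CW^{-2}$.
\end{IEEEproof}

\section{Unimodal noise}\label{sec:unimodal}

In this section, we take $n=1$ and exclude the Sidon construction by a shape constraint. Let $c^*_{\alpha,m}$ be the infimum of $V_m(f)^{2/p}I_\alpha(f)$ over the unimodal densities in $\cP_\alpha$.

\begin{thm}\label{thm:unimodal}
Let $n=1$ and $p>0$.

\textup{(i)} For $\alpha\ge1$, there are $c,C>0$, depending only on $\alpha$ and $p$, such that for every $m\ge1$,
\[
c\,m^{-\frac{2\alpha}{\alpha+1}}\le c^*_{\alpha,m}\le C\,m^{-\frac{2\alpha}{\alpha+1}}.
\]

\textup{(ii)} For $0<\alpha<1$, we have $c^*_{\alpha,m}>0$ if and only if $\alpha>\frac m{m+p}$.
\end{thm}

So even for unimodal noise, a bound of the classical order $1/m$ holds for all $m$ only when $\alpha=1$. It is well known that a sharp edge of the density permits faster estimation \cite{IH}. Compton and Valiant \cite{CV} showed that two-point bounds are attainable for unimodal noise, with high probability and up to logarithmic factors. Statement (i) identifies the largest gain compatible with a given value of $I_\alpha$.

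\begin{IEEEproof}[Proof of Theorem \ref{thm:unimodal}]
We first prove the lower bound in Statement (i). Normalize $\cE=1$, so that $I_\alpha\ge c(\alpha)$ by Lemma \ref{lem:full}(ii). For $s,\delta>0$, write
\[
\sqrt f=\sqrt{\min\{f,s\}}+(\sqrt f-\sqrt s)_+.
\]
By unimodality, $\min\{f,s\}$ has total variation at most $2s$. The derivative of the second term is at most $s^{(1-\alpha)/2}|(f^{\alpha/2})'|$ in absolute value. Using $(\sqrt x-\sqrt y)^2\le|x-y|$ for the first term, we get
\[
\big\|\sqrt f-\sqrt{f(\cdot+\delta)}\big\|_2\le\sqrt{2s\delta}+\delta s^{(1-\alpha)/2}.
\]
Take $s=\delta^{1/\alpha}$ and $\delta=(6m)^{-\alpha/(\alpha+1)}$. The square of the right hand side is then at most $6\delta^{1+1/\alpha}=1/m$. For the $m$-fold products $P$ and $Q$ of $f$ and $f(\cdot+\delta)$, it follows that
\[
\int\min\{P,Q\}\ge\frac12\Big(\int\sqrt{PQ}\Big)^2\ge\frac12\Big(1-\frac1{2m}\Big)^{2m}\ge\frac18.
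\]
Lemma \ref{lem:shift}(i) gives $V_m\ge2^{-p-5}\delta^p$, which proves the lower bound.

For the upper bound, put $w:=m^{-\alpha/(\alpha+1)}$. Let $u$ vanish outside $[0,4]$ and interpolate linearly between the points
\[
(0,0),\quad(w,\sqrt w),\quad(2,\sqrt w),\quad(3,1),\quad(4,0).
\]
The density $f$ proportional to $u^{2/\alpha}$ is unimodal. Since $\int u'^2dx\le3$ and $\int u^2dx\ge\frac13$, we have $I_\alpha(f)\le36$. Moreover, $f\ge\frac14w^{1/\alpha}=\frac1{4mw}$ on $[w,2]$. For $0\le x\le4$, the interval $[w,w+\frac x4]$ therefore has probability at least $\frac x{16mw}$, and
\[
\mathbb P\big(\min_iX_i>w+x\big)\le e^{-x/(16w)}.
\]
This also holds for $x>4$, where the probability is zero. The estimator $\min_iY_i$ thus gives $V_m\le C(p)w^p$.

We next prove Statement (ii). The set $\{f>s\}$ is an interval of length $\mu(s)$, so Lemma \ref{lem:shift}(ii) gives $V_m\ge cs^m\mu(s)^{m+p}$. This is \eqref{eq:weak} with $t=p$, $\gamma=0$, and $\beta=\frac m{m+p}$. If $\alpha>\beta$, the calculation in \eqref{eq:F} gives $F\le CV_m^{(1-\alpha)/p}$. After normalizing $\cE=1$, Proposition \ref{prop:unit} gives $V_m\ge c$, and hence $F\le CV_m^{2/p}$.

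If $\alpha\le\frac m{m+p}$, we use Case 3. For $n=1$ and $x>0$, the derivative of \eqref{eq:tail} has the sign of $4-x-x/\log(2+x)$, which is decreasing in $x$. So the densities $f_\varepsilon$ are unimodal, and $c^*_{\alpha,m}=0$.
\end{IEEEproof}

\section{Concluding remarks}\label{sec:conclusion}

We have determined how far the Cramér--Rao inequality for Rényi--Fisher information extends in the order, the dimension, the sample size, and the power of the loss. For $\alpha\ne1$ and unrestricted noise, it always fails once $n(m-1)\ge2p$. A bound in terms of $I_\alpha$ for larger samples therefore needs further assumptions on the noise, such as those of Theorem \ref{thm:unimodal}.

Our results decide when $c_{\alpha,n,m}$ is positive, but do not give its value when it is. We have also left open the $\alpha$-weighted information for $\alpha<1$, and the analogue of Theorem \ref{thm:unimodal} in higher dimensions.

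\appendices
\section{Auxiliary lemmas}\label{app}

Part (i) of the first lemma is a form of Le Cam's two-point bound \cite{LeCam}. Part (ii) integrates over the shift, in the spirit of the Ziv--Zakai bound \cite{ZZ}. For $\bx=(x_1,\dots,x_m)\in(\R^n)^m$ and $\delta\in\R^n$, write $\bx+\delta:=(x_1+\delta,\dots,x_m+\delta)$.

\begin{lem}\label{lem:shift}
Let $f$ be a density and $c_0:=2^{-n-p-1}$.

\textup{(i)} For every $\delta\in\R^n$,
\[
V_m(f)\ge c_0|\delta|^p\int\min\{f^{\otimes m}(\bx),f^{\otimes m}(\bx+\delta)\}d\bx.
\]

\textup{(ii)} If $f\ge s>0$ on a set $A$ of positive measure, then
\[
V_m(f)\ge\frac{c_0s^m}{|A|}\int_{\R^n}|\delta|^p\,|A\cap(A-\delta)|^md\delta.
\]
\end{lem}
\begin{IEEEproof}
Let $T$ have maximal risk $R<\infty$. Let $B_\rho$ be the ball of radius $\rho$ about the origin, and set
\[
\psi(\bx):=\frac1{|B_\rho|}\int_{B_{2\rho}}|T(\bx+\theta)-\theta|^pd\theta,\qquad\text{so that}\quad\int\psi f^{\otimes m}d\bx\le2^nR.
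\]
For $|\delta|\le\rho$, a change of variables and the triangle inequality give
\begin{equation}
\psi(\bx)+\psi(\bx+\delta)\ge\frac1{|B_\rho|}\int_{B_\rho}\big(|T(\bx+\theta)-\theta|^p+|T(\bx+\theta)-\theta+\delta|^p\big)d\theta\ge\Big(\frac{|\delta|}2\Big)^p.\label{eq:pair}
\end{equation}
Multiplying by the minimum of the two densities and integrating proves (i).

For (ii), integrate \eqref{eq:pair} over the pairs $(\bx,\delta)$ with $\bx\in A^m$, $\bx+\delta\in A^m$, and $|\delta|\le\rho$. The measure-preserving map $(\bx,\delta)\mapsto(\bx+\delta,-\delta)$ shows that the two terms on the left have the same integral. For fixed $\bx$, the admissible $\delta$ lie in $A-x_1$. Hence
\[
2^{-p}\int_{B_\rho}|\delta|^p|A\cap(A-\delta)|^md\delta\le2|A|\int_{A^m}\psi\,d\bx\le2^{n+1}|A|s^{-m}R.
\]
Let $\rho\to\infty$ and take the infimum over $T$.
\end{IEEEproof}

The second lemma is an application of the Poincaré inequality on cubes.

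\begin{lem}\label{lem:full}
Let $f\in\cP_\alpha$ and $c_1:=\frac12(1-2^{-\alpha/2})^2$.

\textup{(i)} If $s>0$, $\mu(s)>0$, and $w^2=c_1s^\alpha\mu(s)/\cE$, then the total volume $v$ of the $\frac s2$-full $w$-cubes satisfies $\frac12\mu(s)\le v\le\frac8{3s}$.

\textup{(ii)} If $\alpha>\frac{n-2}n$ and $\cE=1$, then $\int_0^{s_0}\mu(s)ds\ge\frac12$ for some $s_0=s_0(\alpha,n)$. If moreover $\alpha\ge1$, then $F\le C(\alpha,n)$.
\end{lem}
\begin{IEEEproof}
Put $g:=(f^{\alpha/2}-(s/2)^{\alpha/2})_+$. Let $Q$ be a $w$-cube that is not $\frac s2$-full, and let $g_Q$ be the mean of $g$ on $Q$. Since $g$ vanishes on at least a quarter of $Q$, we have $|Q|g_Q^2\le4\int_Q(g-g_Q)^2dx$. The Poincaré inequality gives
\[
\int_Qg^2dx\le5\int_Q(g-g_Q)^2dx\le\frac{5w^2}{\pi^2}\int_Q|\nabla g|^2dx\le w^2\int_Q|\nabla f^{\alpha/2}|^2dx.
\]
On $\{f>s\}$, we have $g^2\ge2c_1s^\alpha$. So the cubes that are not $\frac s2$-full cover a part of $\{f>s\}$ of measure at most $w^2\cE/(2c_1s^\alpha)=\mu(s)/2$. This gives the lower bound in (i). The upper bound follows from $\frac s2\cdot\frac34v\le\int f\,dx=1$.

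For (ii), note that $v>0$ implies $w^n\le v\le\frac8{3s}$. By the definition of $w$, this yields $\mu(s)\le C(\alpha,n)s^{-\alpha-2/n}$ for all $s>0$. Since $\alpha+\frac2n>1$, we can choose $s_0(\alpha,n)$ with $\int_{s_0}^\infty\mu(s)ds\le\frac12$. For $\alpha\ge1$,
\[
F\le\alpha\int_0^1\mu(s)ds+C(\alpha,n)\int_1^\infty s^{-1-2/n}ds,
\]
which is bounded in terms of $\alpha$ and $n$.
\end{IEEEproof}

The last lemma is the construction of Erdős and Turán \cite{ET}, carried out over the field with $q^n$ elements. Recall that $\|\cdot\|$ is the maximum norm.

\begin{lem}\label{lem:sidon}
For every odd prime $q$, there is a set $S_q\subset\Z^n$ of $q^n$ points with the following properties.

\textup{(i)} Every $z\in S_q$ satisfies $5q^2\le z\cdot e_1\le\|z\|\le7q^2$.

\textup{(ii)} Distinct $z,z'\in S_q$ satisfy $q\le\|z-z'\|\le2q^2$, and $z-z'$ determines the ordered pair $(z,z')$.
\end{lem}
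\begin{IEEEproof}
Fix a basis of $\mathbb F_{q^n}$ over $\mathbb F_q$, and let $[a]\in\{0,\dots,q-1\}^n$ be the coordinate vector of $a$. Let $S_q$ consist of the points
\[
z(a):=2q[a]+[a^2]+5q^2e_1,\qquad a\in\mathbb F_{q^n}.
\]
The coordinates of $2q[a]+[a^2]$ lie in $[0,2q^2)$, and $\|z(a)-z(a')\|\ge2q-(q-1)$ for $a\ne a'$. This proves the norm bounds.

Suppose that $z(a)-z(a')=z(b)-z(b')\ne0$. The vector $[a^2]-[a'^2]-[b^2]+[b'^2]$ belongs to $2q\Z^n$ and has norm less than $2q$, so it vanishes. Hence $a^2-a'^2=b^2-b'^2$ and $a-a'=b-b'\ne0$ in the field. Dividing gives $a+a'=b+b'$. Since $q$ is odd, $(a,a')=(b,b')$.
\end{IEEEproof}

\end{document}
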